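# Recurrent Neural Network Controllers Can Stabilize Uncertain Linear Systems That No Continuous Finite-History Controller Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are used to control partially observed systems on the premise that stabilization can require long-term memory. We prove that it can, even for linear plants. For every $m\ge3$ there is a compact family of $m$-input integrators, with an uncertain but injective sensor matrix, that one ReLU RNN stabilizes exponentially. No continuous function of finitely many past inputs and outputs stabilizes this family globally. We then consider arbitrary compact families of minimal discrete-time plants under a nonresonance assumption, which holds if all unstable poles are real and positive, or under sufficiently fast sampling. For these families, a feedforward ReLU network on a finite history can replace a stabilizing ReLU RNN when there are at most two inputs or finitely many plants. When the family is also semialgebraic, the existence of a stabilizing ReLU RNN is decidable, whereas the same question for finite-history networks is undecidable. The proofs rest on an exact correspondence: each recurrent state suspends, once, a topological space formed by the exponential trajectories of the plants.

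## 1 Introduction

A neural network controller for a partially observed system needs information about the past. It can be given a stack of recent inputs and outputs, or it can maintain a recurrent state. Gu, Yin, El Ghaoui, Arcak, Seiler and Jin (2022) choose the second option, arguing that stabilization often calls for long-term memory. They train RNN controllers for uncertain plants under a linear matrix inequality (LMI) that guarantees exponential stability.

Their theory does not show that recurrence is needed. The LMI uses only a sector bound on the activations, so it remains valid when they are replaced by linear maps. A linear controller can in turn be implemented from finitely many past inputs and outputs. Two questions therefore remain. Can an RNN stabilize an uncertain plant that no finite history can? And can one decide whether an RNN of any size stabilizes a given uncertain plant?

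**Paper contributions.** We answer both questions for the architecture of Gu et al. with ReLU activations, and for linear plants with constant unknown parameters.

- *Recurrence is necessary.* For every number $m\ge3$ of inputs, some compact family of plants is stabilized by a ReLU RNN but by no continuous finite-history controller. Continuous controllers whose internal state contracts also fail (Theorem 4.1).
- *Three inputs is the threshold.* For compact, minimal, nonresonant families (Assumptions 1 and 2), finite-history ReLU networks stabilize whatever ReLU RNNs do when $m\le2$. The same holds for finite families with any $m$ (Theorem 3.2).
- *Recurrence makes the problem decidable.* For semialgebraic families under the same assumptions, an algorithm decides whether a stabilizing ReLU RNN exists, and returns one if so. No such algorithm exists for finite-history networks, already with three states and three inputs (Theorem 4.2).

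These are results on existence and computability. We give no useful bounds on network size or running time, and no guarantee for gradient-based training.

**Paper outline.** Section 2 reviews earlier work. Section 3 determines how many recurrent states a family requires. Section 4 derives the separation and the decidability results, and Section 5 gives examples. The proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\mathbb S^{m-1}\subset\mathbb R^m$ is the unit sphere. A map $F$ is *homogeneous* if it is continuous and $F(c\zeta)=cF(\zeta)$ for $c\ge0$. The delay operator is $q$, so $(qz)(k)=z(k-1)$. A space *retracts* onto a subspace if the identity of the subspace extends to a continuous map from the whole space into it. The $h$-fold suspension of $Y$ is the join $\Sigma^hY=Y*\mathbb S^{h-1}$, with $\Sigma^0Y=Y$.

## 2 Related Work

**Stability Guarantees and Memory in Neural Network Control.** The approach of Gu et al. was extended to implicit networks and dissipativity by Junnarkar, Arcak and Seiler (2024). Revay, Wang and Manchester (2021) and Barbara et al. (2025) build controllers from contracting networks. Contracting recurrent models can be approximated by feedforward ones (Miller and Hardt 2019), and Theorem 4.1 identifies plants on which contraction of the controller state precludes stabilization. Calafiore and El Ghaoui (2026) separate neural from linear controllers in cost under input constraints. Our separation is between two nonlinear classes and concerns stabilizability itself.

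**Simultaneous and Adaptive Stabilization.** For two plants and a linear controller, stabilizability reduces to parity interlacing (Youla, Bongiorno and Lu 1974; Vidyasagar and Viswanadham 1982). For three plants, conditions on the real axis do not suffice (Blondel et al. 1994). Periodic controllers (Khargonekar, Poolla and Tannenbaum 1985) and adaptive controllers (for example, Miller 2017) handle much larger families. Recently, Shakouri, Heidema and van Waarde (2026) showed that robust state-feedback stabilization can require feedback that is both nonlinear and dynamic, and that such feedback exists for every compact set of stabilizable systems. We ask which kind of dynamics is required. Our controllers are continuous and time-invariant, and their entire state must converge to zero.

**Topological Methods.** Topological obstructions to continuous feedback go back to Brockett (1983) and Krasnosel'skiĭ and Zabreĭko (1984); see the survey by Jongeneel and Moulay (2023). The closest ideas are those of Coron (1990), whose necessary condition uses stable homotopy, and Coron and Praly (1991), who showed that an added integrator can make a nonlinear system stabilizable. We use the algorithmic theory of extension problems (Čadek et al. 2014a,b; Čadek, Krčál and Vokřínek 2017), which Franek and Krčál (2015) applied to robust solvability of equations. Our construction also borrows the general-position argument of delay embedding (Takens 1981; Sauer, Yorke and Casdagli 1991), identification from exciting data (Willems et al. 2005), and continuation in a discount factor (Perdomo, Umenberger and Simchowitz 2021).

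## 3 Partially Observed Linear Systems with Uncertainty

### 3.1 Problem Formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^{n_y}$. The triple $\theta=(A,B,C)$ is constant and is known only to lie in a nonempty set $\Theta$. We write $G_\theta$ for its transfer function and $w=(u,y)$.

**Assumption 1.** $\Theta$ is compact, and every plant in it is controllable and observable.

**Assumption 2 (Nonresonance).** No plant has a pole $\lambda\omega$ with $\lambda\ge1$ and $\omega\ne1$ a root of unity of order at most $d_0$.

The integer $d_0$ is defined in (7). It is large, but depends only on $n,m,n_y$. Assumption 2 holds if every pole of modulus at least one is real and positive. It also holds for any compact family of continuous-time plants sampled fast enough, since all poles are then close to $1$.

A controller *stabilizes* $\Theta$ if there are $c>0$ and $\rho\in(0,1)$ such that the joint state $\zeta$ of plant and controller obeys $\|\zeta(k)\|\le c\rho^k\|\zeta(0)\|$ for all $\theta\in\Theta$ and all $\zeta(0)$.

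**Problem 1.** Determine whether one neural network controller stabilizes $\Theta$, and how much recurrence it needs.

### 3.2 Controllers Parameterization

A *ReLU RNN* is the controller of Gu et al. with $\phi=\max\{\cdot,0\}$ applied elementwise:
$$\begin{aligned}\xi(k+1)&=A_K\xi(k)+B_{K1}\phi\big(C_{K2}\xi(k)+D_{K3}y(k)\big)+B_{K2}y(k),\\ u(k)&=C_{K1}\xi(k)+D_{K1}\phi\big(C_{K2}\xi(k)+D_{K3}y(k)\big)+D_{K2}y(k).\end{aligned}\tag{2}$$
A *finite-history controller* has the form
$$u(k)=\kappa(W_k),\qquad W_k=\big(y(k),w(k-1),\dots,w(k-L)\big),\tag{3}$$
for some $L$. Its state is the stored data. We call it a *window law* if $\kappa$ is homogeneous, and a *history network* if $\kappa$ is a feedforward ReLU network without biases.

To count recurrent states, append to each plant a register $\xi(k+1)=v(k)\in\mathbb R^h$, with new input $v$ and new output $\xi$. Call the resulting family $\Theta_h$.

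**Definition 3.1.** $\Theta$ is *stabilizable with $h$ latent states* if a window law stabilizes $\Theta_h$.

Delay lines are free in this count. Only the internally generated signals are charged.

**Lemma 3.1.** Under Assumption 1, a ReLU RNN stabilizes $\Theta$ if and only if $\Theta$ is stabilizable with $h$ latent states for some $h$. A history network stabilizes $\Theta$ if and only if one can take $h=0$.

The proof is in Appendix A.2.

### 3.3 The Space of Exponential Trajectories

For $t\in[0,1]$ let
$$V_\theta(t)=\{(u,Cx):(I-tA)x=tBu\}.$$
For $t>0$, this is the set of vectors $w$ such that $t^{-k}w$ is an input-output trajectory. By Assumption 1, $V_\theta(t)$ has dimension $m$ and depends continuously on $(\theta,t)$. Define the compact space
$$Y=\{(t,w):t\in[0,1],\ \|w\|=1,\ w\in V_\theta(t)\text{ for some }\theta\in\Theta\}.\tag{4}$$
Since $V_\theta(0)=\mathbb R^m\times\{0\}$, the part of $Y$ over $t=0$ is a sphere $Y_0=\mathbb S^{m-1}$. Each plant contributes a cylinder that starts at $Y_0$. Two cylinders touch where the two plants share a nondecaying exponential trajectory.

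### 3.4 Stabilizability Condition

**Theorem 3.1 (Latent States Are Suspensions).** Under Assumptions 1 and 2, for every $h\ge0$, the family $\Theta$ is stabilizable with $h$ latent states if and only if $\Sigma^hY$ retracts onto $\Sigma^hY_0$.

The proof is in Appendices A.3 and A.4. From a retraction we first build a law under which every trajectory either decays or is rich enough to identify the plant. We then deform that law slowly toward deadbeat control as information accumulates.

**Theorem 3.2 (When Histories Suffice).** Let Assumptions 1 and 2 hold.

(a) If $m\le2$ or $\Theta$ is finite, then a ReLU RNN stabilizes $\Theta$ if and only if a history network does.

(b) Let $m=1$, and define the polynomial vector $p_\theta(t)=\det(I-tA)\,\big(1,G_\theta(1/t)\big)$. Such controllers exist if and only if there are no $\theta,\theta'\in\Theta$ and $t\in[0,1]$ for which $p_{\theta'}(t)$ is a negative multiple of $p_\theta(t)$.

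The proof is in Appendix A.5. By (b), a single-input family under these assumptions is stabilizable as soon as each pair of its plants is.

## 4 Necessity of Recurrence and Decidability

### 4.1 Integrators with Uncertain Sensors

Consider the plants
$$x(k+1)=x(k)+u(k)\in\mathbb R^m,\qquad y(k)=Cx(k),\qquad C\in\mathcal C,\tag{5}$$
where $\mathcal C$ is a finite union of polytopes with rational vertices and every $C\in\mathcal C$ is injective. Assumptions 1 and 2 hold automatically. For these plants, our lower bounds cover a class much larger than history networks.

**Definition 4.1.** A *forgetting controller* is a finite-dimensional system $\xi(k+1)=f(\xi(k),u(k),y(k))$, $u(k)=\pi(\xi(k),y(k))$, where $f$ and $\pi$ are continuous and $f(\cdot,u,y)$ is a contraction in some fixed norm, uniformly in $(u,y)$.

A shift register is a contraction in a weighted norm. Hence every continuous finite-history controller is forgetting, whatever its length, activations and biases.

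The next lemma shows that the plants (5) encode arbitrary retraction problems.

**Lemma 4.1 (Realization).** Let $m\ge2$. Let $X$ be a finite connected simplicial complex that contains the boundary $S$ of an $m$-simplex, but not that simplex. One can compute from $(X,S)$ a family (5) with the following properties.

(a) For every $h\ge0$, it is stabilizable with $h$ latent states if and only if $\Sigma^hX$ retracts onto $\Sigma^hS$.

(b) If one forgetting controller makes the origin globally asymptotically stable for every $C\in\mathcal C$, then $X$ retracts onto $S$.

The proof is in Appendix A.6. A map between spheres can be essential while its suspension is null-homotopic, and this gives the separation.

**Theorem 4.1 (Recurrence Is Necessary).** For every $m\ge3$ there is a family (5) such that

(a) a ReLU RNN stabilizes it;

(b) no forgetting controller, and in particular no continuous finite-history controller, makes the origin globally asymptotically stable for all of its plants.

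For $m=3$ the family can be chosen so that one latent state suffices. Moreover, every $h\ge1$ is the least sufficient number of latent states for some family (5), with $m$ depending on $h$.

The proof is in Appendix A.7.

**Remark 4.1.** A stabilizing linear controller is detectable from $u$, so output injection rewrites it as a forgetting controller. Thus no linear controller stabilizes the family in (a) and (b). Consequently, no certificate that also applies to linear activations, such as a sector-bound LMI, can verify the RNN in (a).

### 4.2 Decidability

**Theorem 4.2 (Decidability).**

(a) Let $\Theta$ be a semialgebraic set, described with rational coefficients, that satisfies Assumptions 1 and 2. A ReLU RNN stabilizes $\Theta$ if and only if $\Theta$ is stabilizable with $n_y+2$ latent states. Algorithm 1 decides whether this holds and, if it does, returns a stabilizing ReLU RNN with rational weights.

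(b) No algorithm decides whether a history network stabilizes a given family (5) with $m=3$. The same holds for global asymptotic stabilization by a continuous finite-history controller, or by a forgetting controller.

> **Algorithm 1: Deciding and synthesizing a stabilizing RNN**
>
> 1. Compute a triangulation of the pair $(Y,Y_0)$ in (4), and set $h=n_y+2$.
> 2. Decide whether $\Sigma^hY$ retracts onto $\Sigma^hY_0$. If it does not, report that no stabilizing ReLU RNN exists.
> 3. Enumerate rational controllers (2) together with integers $T\ge1$. Return the first controller for which quantifier elimination verifies $\|\zeta(T)\|\le\frac12\|\zeta(0)\|$ for all $\theta\in\Theta$ and all $\zeta(0)$.

The proof is in Appendix A.7. The two parts differ because latent states move the retraction problem into the stable range of homotopy theory, where it can be solved.

## 5 Examples

**Unknown gain.** Let $x(k+1)=ax(k)+bu(k)$ and $y=x$, where $a\ge1$ is fixed and $b$ lies in a compact set of nonzero numbers. Here $p_\theta(t)=(1-at,bt)$. By Theorem 3.2, a ReLU RNN or a history network stabilizes the family exactly when all values of $b$ have the same sign. The ratio of the largest to the smallest gain is irrelevant.

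**Inverted pendulum.** The linearized pendulum of Gu et al. measures only the angle. Its poles are real, and the second entry of $p_\theta(t)$ is a positive multiple of $t^2$. Let mass, length and friction range over any compact set of positive values for which the discretized model has no pole in $(-\infty,-1]$. By Theorem 3.2, one history network stabilizes all of these pendulums, so recurrence is not needed to stabilize this benchmark.

## 6 Conclusion

For compact, minimal, nonresonant families of linear plants, the number of latent states needed for stabilization equals the number of suspensions needed to solve a retraction problem. Within this class, ReLU RNNs stabilize more families than history networks exactly when there are at least three inputs. For semialgebraic families the recurrent problem is decidable, while the finite-history problem is not. Removing Assumption 2, finding separating examples with convex uncertainty sets or few sensors, and obtaining practical size bounds are left open.

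# Supplementary Material

## A Proofs

### A.1 Cited Results

Facts F1–F3 are classical; see Spanier (1966) for background.

**F1 (Borsuk).** Whether a map from a closed subset of a compact metric space into a sphere extends to the whole space depends only on its homotopy class. Consequently, suppose a map $Y\to Y'$ restricts on a sphere $S\subset Y$ to a map homotopic in $Y'$ to a homeomorphism onto $S'\subset Y'$. If $\Sigma^hY'$ retracts onto $\Sigma^hS'$, then $\Sigma^hY$ retracts onto $\Sigma^hS$.

**F2 (Freudenthal).** If $E$ is a finite complex with $\dim E\le2j-1$, every map $\Sigma E\to\mathbb S^{j+1}$ is homotopic to a suspension.

**F3 (Bruschlinsky, Hopf).** Every class in the Čech group $\check H^1(Y;\mathbb Z)$ of a compact metric space is induced by a map $Y\to\mathbb S^1$. On a finite complex of dimension at most $j+1$, a map from a subcomplex to $\mathbb S^j$, $j\ge1$, extends whenever the pullback of the fundamental class does.

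**F4 (Extension problems).** Given finite complexes $E_0\subset E$ and a simplicial map from $E_0$ to a triangulated $\mathbb S^j$, it is decidable whether the map extends continuously to $E$, provided $j\ge2$ and $\dim E\le2j-1$ (Čadek et al. 2014a; Čadek, Krčál and Vokřínek 2017). For $j=2$ and $\dim E=4$ the question is undecidable (Čadek et al. 2014b).

**F5 (Index).** If $0$ is an asymptotically stable fixed point of a continuous self-map $F$ of a Euclidean space, then $I-F$ has local degree $1$ at $0$ (Krasnosel'skiĭ and Zabreĭko 1984).

**F6 (Cosine transform).** The functions $|\langle v,\cdot\rangle|$ span a dense subspace of the even continuous functions on a sphere (Schneider 2014, §3.5).

We also use effective quantifier elimination and triangulation of semialgebraic sets (Basu, Pollack and Roy 2006).

### A.2 Proof of Lemma 3.1

A history network is a window law, and (2) is a window law for $\Theta_h$ with $h=\dim\xi$. It remains to prove the converses.

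Stabilization by a homogeneous controller survives homogeneous perturbations that are small on the unit sphere. Indeed, choose $T$ such that $\|\zeta(T)\|\le\frac14\|\zeta(0)\|$ on $\Theta$. By compactness, nearby controllers satisfy this with $\frac12$.

An RNN for $\Theta_h$, together with the register, is an RNN for $\Theta$. So we may treat $\Theta_h$ as the plant family. Let $\kappa$ be a stabilizing window law, where we may take $L\ge n$. For $\gamma\ge1$ define
$$\Phi(b,W)=\min\{1,\gamma|b|/\|W\|\}\,\kappa\big(\operatorname{sgn}(b)W\big),\qquad\Phi(b,0)=0.$$
This map is homogeneous and even. By F6 it can be approximated uniformly on the sphere by sums $\sum_ic_i|\langle v_i,(b,W)\rangle|$ with vector coefficients $c_i$. Since $|s|=\phi(s)+\phi(-s)$ and $\kappa(W)=\Phi(\|W\|_1,W)$, history networks approximate $\kappa$. This settles the case $h=0$.

For the RNN, consider the controller
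$$u(k)=\Phi(b(k),W_k),\qquad b(k+1)=\|W_k\|_1.$$
For $k\ge L$ the window holds true plant data, so $\|x(k)\|$ and $\|u(k)\|$ are bounded by a multiple of $\|W_k\|$ that does not depend on $\gamma$. For large $\gamma$ we get $\|W_{k+1}\|\le\gamma b(k+1)$. Hence $u(k)=\kappa(W_k)$ for $k>L$, and this controller is stabilizing. Replacing $\Phi$ by a close approximation gives a stabilizing controller of the form (2). ∎

### A.3 Two Auxiliary Lemmas

**Lemma A.1 (Free Coordinates).** Under Assumption 1 there are polynomial matrices $M_\theta(q)$ and $\Lambda_\theta(q)$ of degree at most $\nu$, where $\nu\ge n$ depends only on $n$ and $m$, such that
$$M_\theta(0)=\begin{bmatrix}I\\0\end{bmatrix},\qquad\Lambda_\theta M_\theta=I,\tag{6}$$
and the two-sided trajectories of $\theta$ are exactly the sequences $w=M_\theta(q)z$ with $z(k)\in\mathbb R^m$. Both matrices are continuous in $\theta$ and depend only on $G_\theta$.

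*Proof.* Identify plants with equal transfer functions. The quotient is a compact metric space, through the first $2n$ Markov parameters.

Let $b_i$ be the columns of $B$. For nonnegative integers with $n_1+\dots+n_m=n$, consider the chart on which the vectors $A^jb_i$, $0\le j<n_i$, form a basis. In that basis the realization depends only on $G_\theta$, and does so continuously. There are at most $(n+1)^m$ charts and they cover the space. Shrink them to an open cover whose closures lie in the charts.

On one such set, start from $x_0=0$. For each $i$ with $n_i>0$, in increasing order, apply the input $c^ie_i$ followed by $n_i-1$ zeros. Call these inputs $u_0,\dots,u_{n-1}$. As $c\to\infty$, the states of block $i$ divided by $c^i$ tend uniformly to the vectors $A^jb_i$. So $x_1,\dots,x_n$ is a basis for some fixed $c$.

Define $K_0$ by $K_0x_j=u_j$ for $1\le j<n$ and $K_0x_n=0$. The single-input pair $(A+BK_0,Bu_0)$ is controllable. Ackermann's formula then gives a continuous $K$ with $A+BK$ nilpotent.

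Put $z=u-Kx$. Then $x(k)=\sum_{j=1}^n(A+BK)^{j-1}Bz(k-j)$, which defines $M$. By observability, $x(k)$ is a linear function of $w(k-1),\dots,w(k-n)$ that can be chosen continuous in $\theta$. This defines $\Lambda$.

To glue pairs $(M_1,\Lambda_1)$ and $(M_2,\Lambda_2)$ given on two open sets, take a subordinate partition of unity $(\chi,1-\chi)$. On the overlap, $U=\Lambda_2M_1$ satisfies $M_1=M_2U$ and $U(0)=I$, and it has the polynomial inverse $\Lambda_1M_2$. Set
$$M(q)=M_2(q)U(\chi q),\qquad\Lambda(q)=U(\chi q)^{-1}\big[\chi U(q)\Lambda_1(q)+(1-\chi)\Lambda_2(q)\big].$$
This pair has the required properties. It equals the first pair where $\chi=1$ and the second where $\chi=0$. Each gluing multiplies the degree bound by at most five, so $\nu=n\,5^{(n+1)^m}$ suffices. ∎

We can now define
$$d_0=m(m+n_y)(\nu+1)+(m+1)(2\nu+1).\tag{7}$$

**Lemma A.2 (General Position).** Let $\mathcal S$ be a semialgebraic set with $\dim\mathcal S<\mu d$. Suppose each point of $\mathcal S$ determines, semialgebraically, distinct points $a_1,\dots,a_d$ of a Euclidean space and values $b_1,\dots,b_d\in\mathbb R^\mu$. Fix $J\ge d-1$. Among polynomial maps $P$ of degree at most $J$, those that satisfy $P(a_i)=b_i$ for all $i$ at some point of $\mathcal S$ form a nowhere dense set.

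*Proof.* By interpolation, each point of $\mathcal S$ imposes $\mu d$ independent affine conditions on $P$. The semialgebraic set of solution pairs therefore has smaller dimension than the space of polynomials. So does its projection. ∎

### A.4 Proof of Theorem 3.1

**Step 0: Passing to $\Theta_h$.** Let $Y'$ be the space (4) for $\Theta_h$. The register contributes the vectors $(v,tv)$, so $Y'$ is homeomorphic to
$$\{(t,w,v):w\in V_\theta(t)\text{ for some }\theta,\ \|(w,v)\|=1\}.$$
For $h\ge1$ this is the double mapping cylinder of
$$Y\longleftarrow Y\times\mathbb S^{h-1}\longrightarrow[0,1]\times\mathbb S^{h-1}.$$
Collapsing the interval gives a homotopy equivalence $Y'\to\Sigma^hY$ that maps $Y_0'$ homeomorphically onto $\Sigma^hY_0$. By F1, it suffices to show that a window law stabilizes $\Theta_h$ if and only if $Y'$ retracts onto $Y'_0$.

For the rest of this subsection, $u,y,w$ are the signals of $\Theta_h$, which has $\mu=m+h$ inputs. We extend $M_\theta$ and $\Lambda_\theta$ by taking $v$ as the last $h$ entries of $z$. The added poles are zero, so Assumption 2 still holds with the same $d_0$.

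**Step 1: Necessity.** Given a stabilizing window law, put
$$\psi(t,w)=u-\kappa(y,tw,\dots,t^Lw).$$
A zero of $\psi$ on $Y'$ with $t>0$ would make $t^{-k}w$ a nondecaying closed-loop trajectory. On $Y_0'$ we have $\psi=u$. So $\psi/\|\psi\|$ is a retraction.

**Step 2: A law without short modes.** A *mode* of period $d$ and rate $\lambda>0$ is a nonzero two-sided closed-loop trajectory, for some plant, with $w(k+d)=\lambda^dw(k)$. Given a retraction $\psi$, we construct a window law $\kappa_0$ with no mode of period $d\le d_0$ and rate $\lambda\ge1$.

By Tietze's theorem, extend $\psi$ to a continuous $\mathbb R^\mu$-valued map of all $(t,w)$ that is homogeneous in $w$. By compactness there is $\tau\in(0,\frac12)$ such that $\langle\psi(t,w),u\rangle>0$ on $Y'$ for $t\le2\tau$. Interpolating with $u$ on $[\tau,2\tau]$, we may assume that $\psi(t,w)=u$ for all $t\le\tau$ and that $\psi$ still has no zero on $Y'$.

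Let $p=d_0!$ and $L=2p$. Given $t\in[\tau,1]$ and a $p$-periodic sequence $\bar w$ with mean $\hat w=(\hat u,\hat y)$, define
$$\kappa_0\big(\bar y(0),t\bar w(-1),\dots,t^{2p}\bar w(-2p)\big)=\hat u-\psi(t,\hat w).\tag{8}$$
These windows form a closed cone, and a nonzero one determines $(t,\bar w)$ continuously. Also set $\kappa_0=0$ on the closed cone of windows whose older $p$ values of $w$ have joint norm at most $\tau^p$ times that of the newer $p$ values. Away from the origin, the two cones meet only where $t=\tau$, and there (8) vanishes. Extend $\kappa_0$ to a homogeneous map by Tietze's theorem on the sphere. Formula (8) then holds for all $t\in(0,1]$.

Suppose $w(k)=t^{-k}\bar w(k)$ is a mode of period $d\le d_0$ and rate $\lambda=1/t\ge1$. By (8), $\bar u(k)=\hat u-\psi(t,\hat w)$ for all $k$. Hence $\bar u$ is constant and $\psi(t,\hat w)=0$. The sequence $t^{-k}\hat w$ is a linear combination of shifts of $w$, so it is a plant trajectory. Since $\psi$ has no zero on $Y'$, we get $\hat w=0$ and thus $u=0$.

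By observability, $x(k)=\sum_{\omega^d=1}(\lambda\omega)^kx_\omega$, and $u=0$ gives $Ax_\omega=\lambda\omega x_\omega$. Assumption 2 forces $x_\omega=0$ for $\omega\ne1$. So $\bar w$ is constant and equals $\hat w=0$, a contradiction.

**Step 3: A self-exciting law.** Let $\ell=L+\nu$ and $Z_k=(z(k-1),\dots,z(k-\ell))$. By (6) there are matrices, continuous in $\theta$, with
$$W_k=\mathsf W_\theta Z_k,\qquad u(k)=z(k)+\mathsf U_\theta Z_k.$$
The closed loop under a window law $\kappa$ of length $L$ is therefore
$$z(k)=g_\theta(Z_k),\qquad g_\theta(Z)=\kappa(\mathsf W_\theta Z)-\mathsf U_\theta Z.\tag{9}$$
Let $\mathcal A$ be the set of nonzero $1\times\mu$ polynomial rows of degree at most $2\nu$ whose last $h$ entries vanish. Call $z$ *unexciting* if some $a\in\mathcal A$ satisfies $a(q)z(k)=0$ for all large $k$.

*Claim 1. There are a window law $\kappa$ of length $L$ and $\rho_0\in(0,1)$ such that, for every plant, every unexciting forward solution of (9) is $o(\rho_0^k)$.*

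First, there are $\varepsilon>0$ and $\rho_0\in(0,1)$ such that no law within $\varepsilon$ of $\kappa_0$ on the sphere has a mode of period at most $d_0$ and rate at least $\rho_0$. Otherwise, take such modes with $\varepsilon\to0$ and $\rho_0\to1$, normalized by $\|Z_0\|=1$. Their rates are bounded, so a subsequence converges to a mode excluded by Step 2.

Fix $N>d_0+(\mu-1)\ell$. We choose $\kappa(W)=\|W\|P(W/\|W\|)$, where $P$ is a polynomial map within $\varepsilon$ of $\kappa_0$ on the sphere. The control equations become
$$P(W_k/\|W_k\|)=u(k)/\|W_k\|.\tag{10}$$
Call windows *separate* if they are nonzero and no two are positively proportional. Consider the following semialgebraic sets. In each, $a\in\mathcal A$, and the coefficients of the original block of $M$ are treated as free parameters.

1. Triples $\big(M,a,(z(k))_{-\ell\le k<N}\big)$ with $a(q)z=0$ wherever it is defined and with $W_0,\dots,W_{N-1}$ separate. There are $N+\ell-2\nu$ independent equations on $z$. So the dimension is at most $d_0+(\mu-1)(N+\ell)<\mu N$.
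2. For each $d$ with $d_0<d<N$, tuples $(M,a,\lambda,z)$ with $\lambda>0$, $z(k+d)=\lambda^dz(k)$, $a(q)z=0$, and $W_0,\dots,W_{d-1}$ separate. Write $z(k)=\sum_{\omega^d=1}(\lambda\omega)^kz_\omega$. The equations are $a(1/(\lambda\omega))z_\omega=0$, and at most $2\nu$ of them are trivial. So the dimension is at most $d_0+(\mu-1)d<\mu d$.

By the Weierstrass theorem and Lemma A.2, we can choose $P$ so that no point of these sets satisfies (10) at all of its listed windows.

Take an unexciting solution of (9), and shift time so that $a(q)z=0$ from the start. By the first count, $W_0,\dots,W_{N-1}$ are not separate. For a fixed plant, $W_k$ determines the future of $w$ and $z$ homogeneously, since $L\ge\nu\ge n$. So if some $W_k$ is zero, the solution is eventually zero.

Otherwise $W_{k+d}=\lambda^dW_k$ for some $\lambda>0$ and $0\le k<k+d<N$. Choose such a pair with $d$ minimal. The tail of the solution extends backward to a mode that is annihilated by $a$ and has $d$ consecutive separate windows. The second count gives $d\le d_0$, and hence $\lambda<\rho_0$. This proves Claim 1.

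**Step 4: Excitation under slow discounting.** Fix this $\kappa$. For $s\in[0,1]$ let
$$R_sZ_k=\big(sz(k-1),s^2z(k-2),\dots,s^\ell z(k-\ell)\big),$$
and consider
$$z(k)=g_\theta(R_{s_k}Z_k),\qquad s_k\in[0,1].\tag{11}$$
There is $\Gamma>1$ such that $\|Z_{k+1}\|\le\Gamma\|Z_k\|$ for all such solutions. For an integer $T>\max\{\ell,2\nu\}$, define the excitation
$$\epsilon_k=\min_{a\in\mathcal A,\ \|a\|=1}\ \max_{k-T+2\nu\le j<k}|a(q)z(j)|.$$
It is a homogeneous function of $z(k-T),\dots,z(k-1)$.

*Claim 2. $T$ can be chosen so that, for every plant, a solution of (11) with $|s_j-s_0|\le1/T$ and $\|Z_j\|\ge\rho_0^j\|Z_0\|$ for $0\le j\le T$ satisfies $\epsilon_T\ge\|Z_0\|/T$.*

Otherwise, take counterexamples with $T\to\infty$ and $\|Z_0\|=1$. A diagonal subsequence converges to an unexciting solution of (11) with constant $s$ and with $\|Z_j\|\ge\rho_0^j$ for all $j$. If $s=0$, then $Z_\ell=0$, which is impossible. If $s>0$, then by homogeneity $s^{-k}z(k)$ solves (9). It is unexciting, because $a(q/s)$ eventually annihilates it. Claim 1 gives $z(k)=o(\rho_0^k)$, again a contradiction.

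**Step 5: The stabilizing law.** Fix $\rho_1\in(\rho_0,1)$ and $\beta=T^2\ln(\Gamma/\rho_1)$. Choose an integer $H$ so large that $\eta=2(1+\ln\Gamma)/H$ satisfies
$$T^2\eta\le1,\qquad\rho_0e^{\beta\eta}\le\rho_1,\qquad2(T\Gamma^T)^{-1/H}\ge1+\ell\eta.\tag{12}$$
For $Z_k\ne0$, define a confidence level and a control by
$$c_k=\max_{0\le j\le H}\Big[2\min\{1,\epsilon_{k-j}/\|Z_k\|\}^{1/H}-2j/H\Big]\in[0,2],$$
$$s_k=\max\{0,1-c_k\},\qquad u(k)=\mathsf U_\theta Z_k+g_\theta(R_{s_k}Z_k).\tag{13}$$
Put $u(k)=0$ if $Z_k=0$. Although (13) involves $\theta$, we show that one window law implements it for all plants.

Let $L'=H+T+\nu$. Call a window of length $L'$ *valid for $\theta$* if it comes from a trajectory of $\theta$. By controllability, the trajectory can be taken two-sided. Every value of $z$ used in (13) is obtained from the window by $z=\Lambda_\theta(q)w$. So (13) is a function of valid pairs (plant, window), positively homogeneous in the window. It is continuous, including where $Z_k=0$, because $u(k)=O(\|Z_k\|)$.

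Suppose a window is valid for both $\theta$ and $\theta'=(A',B',C')$. If $G_\theta=G_{\theta'}$, the two values of (13) agree by Lemma A.1. Otherwise, work with the original inputs and outputs, and let
$$Q(q)=\det(I-qA')\,\big[-G_{\theta'}(1/q),\ I\big].$$
This polynomial matrix has degree at most $n$ and annihilates the trajectories of $\theta'$. With $D_\theta$ the top block of $M_\theta$,
$$QM_\theta=\det(I-qA')\,(G_\theta-G_{\theta'})(1/q)\,D_\theta\ne0.$$
A nonzero row of $QM_\theta$ gives $a\in\mathcal A$ with $a(q)z(j)=0$ for $k-L'+n\le j<k$. All excitations in $c_k$ then vanish. Hence (13) gives $u(k)=\kappa(W_k)$, and this also holds when $Z_k=0$. By symmetry, $\theta'$ gives the same value.

By observability, the valid pairs with a unit window form a compact set. So (13) descends to a continuous function on the compact set of valid unit windows. Tietze's theorem extends it to a window law.

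**Step 6: Stability.** From any initial state, the window is valid for $k\ge L'$, and then (11) holds. Whenever $Z_{k+1}\ne0$,
$$c_{k+1}\ge c_k-\eta.\tag{14}$$
To see this, compare term $j<H$ in $c_k$ with term $j+1$ in $c_{k+1}$. It decreases by at most $2(1-\Gamma^{-1/H})+2/H\le\eta$. The term $j=H$ is nonpositive.

Let $\mathcal V_k=\|Z_k\|e^{-\beta c_k}$, with $\mathcal V_k=0$ if $Z_k=0$. We claim that for every $k\ge L'$ there is $j\in\{1,\dots,T+\ell\}$ with $\mathcal V_{k+j}\le\rho_1^j\mathcal V_k$. We may assume $Z_{k+T+\ell}\ne0$, so that $Z_k,\dots,Z_{k+T+\ell}$ are all nonzero.

- If $\|Z_{k+j}\|<\rho_0^j\|Z_k\|$ for some $1\le j\le T$, then (14) and (12) give $\mathcal V_{k+j}\le(\rho_0e^{\beta\eta})^j\mathcal V_k\le\rho_1^j\mathcal V_k$.
- If $c_{k+j}>c_k+1/T$ for some $1\le j\le T$, then $\mathcal V_{k+j}\le\Gamma^Te^{-\beta/T}\mathcal V_k=\rho_1^T\mathcal V_k$.
- Otherwise, (14) and (12) give $|c_{k+j}-c_k|\le1/T$ for $j\le T$. Claim 2 yields $\epsilon_{k+T}\ge\|Z_{k+T}\|/(T\Gamma^T)$, so $c_{k+T}\ge1+\ell\eta$. By (14), $s=0$ for the next $\ell$ steps. Then $Z_{k+T+\ell}=0$, contrary to our assumption.

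Since $c_k\in[0,2]$ and growth per step is at most $\Gamma$, the vector $Z_k$ decays at rate $\rho_1$, uniformly over the plants. Finally, $\|Z_{L'}\|$ is bounded by a constant times $\|\zeta(0)\|$, and the later joint states are uniformly bounded linear functions of finitely many recent values of $z$. So the law stabilizes $\Theta_h$. ∎

### A.5 Proof of Theorem 3.2

(a) By Lemma 3.1 and Theorem 3.1, it suffices to show that a retraction of $\Sigma^hY$ yields one of $Y$. Such a retraction makes the restriction
$$\check H^{m-1}(Y;\mathbb Z)\to\check H^{m-1}(Y_0;\mathbb Z)$$
of reduced groups surjective, by the suspension isomorphism.

If $m=1$, a locally constant function on $Y$ then separates the two points of $Y_0$, which gives a retraction. If $m=2$, F3 gives a map $Y\to\mathbb S^1$ of degree one on $Y_0$, and F1 applies. If $\Theta$ is finite and $m\ge2$, then $(Y,Y_0)$ is a polyhedral pair of dimension at most $m$, and the second part of F3 applies.

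(b) By minimality, $p_\theta(t)$ is nonzero and spans $V_\theta(t)$. By continuity in $t$, any retraction sends $(t,\pm p_\theta(t)/\|p_\theta(t)\|)$ to $\pm1$. This assignment is well defined exactly under the stated condition. It is then continuous, because $Y$ is a quotient of the compact space $\Theta\times[0,1]\times\{\pm1\}$. ∎

### A.6 Proof of Lemma 4.1

**The family.** Send the vertices of $S$ to $e_1,\dots,e_m$ and $-(e_1+\dots+e_m)$. Send the other vertices of $X$ to further basis vectors of some $\mathbb R^N$, and extend linearly on simplices.

The vertices of each simplex are then linearly independent, and each ray from the origin meets $X$ at most once. The rays through $S$ fill $\mathbb R^m$, and they are the only rays that meet both $X$ and $-X$. Let $\hat X$ be the radial projection of $X\cup(-X)$ to the unit sphere. It consists of two copies of $X$ that intersect in $\mathbb S^{m-1}$.

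The space $\Sigma^h\hat X$ retracts onto $\Sigma^h\mathbb S^{m-1}$ if and only if $\Sigma^hX$ retracts onto $\Sigma^hS$. One direction is restriction. For the other, conjugate a retraction of the first copy by the suspension of $y\mapsto-y$ to obtain one of the second.

Take the output space to be $\mathbb R^N\oplus\bigoplus_\sigma(\mathbb R^{m-1}\otimes\mathbb R^N)$, with one extra summand for each closed simplex $\sigma$ of $X$. Choose positive integers $c_\sigma$ such that the sets $c_\sigma\sigma$ and $\{e_1\}$ are pairwise disjoint. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{m-1}$ and $b\in\sigma$, define
$$C_0x=(x,0),\qquad C_{\sigma,b}\,x=\big(c_\sigma x_1b,\ x'\otimes b\text{ in summand }\sigma\big).$$
These matrices are injective and form a disjoint union $\mathcal C$ of rational polytopes. Moreover,
$$Cx\ne C'x\quad\text{for all }x\ne0\text{ and all distinct }C,C'\in\mathcal C.\tag{15}$$
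If $x'\ne0$, this follows from the extra summands. If $x'=0$, it follows from the choice of the $c_\sigma$.

**Part (a).** For (5) we have $V_C(t)=\{((1-t)x,tCx):x\in\mathbb R^m\}$. So $Y$ is a quotient of $[0,1]\times\mathcal C\times\mathbb S^{m-1}$. At $t=0$ the quotient forgets $C$. For $0<t<1$ it makes no identifications, by (15).

The part $Y_1$ over $t=1$ is the set of directions of the vectors $Cx$. When $x'\ne0$, the direction of $C_{\sigma,b}x$ determines $\sigma$, $b$ and the unit vector $x$. Hence $Y_1$ is obtained from $\hat X$ by attaching each $\sigma\times\mathbb S^{m-1}$ along $\sigma\times\{\pm e_1\}$, through $(b,\pm e_1)\mapsto\pm b/\|b\|$.

We compare $Y$ and $\hat X$ in both directions. The inclusion $\hat X\subset Y_1\subset Y$ restricts on $\mathbb S^{m-1}$ to a map homotopic to the identification with $Y_0$, along the cylinder of $C_0$.

For the reverse map, extend the identity of $\hat X$ to $Y_1$ as follows. Fix $b_\sigma\in\sigma$. Since $\hat X$ is path connected, there is a map $\{b_\sigma\}\times\mathbb S^{m-1}\to\hat X$ that is homotopic to the inclusion of $\mathbb S^{m-1}$ and takes the prescribed values at $\pm e_1$. Since $\sigma$ is contractible, $\sigma\times\mathbb S^{m-1}$ retracts onto
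$$(\sigma\times\{\pm e_1\})\cup(\{b_\sigma\}\times\mathbb S^{m-1}),$$
and composing with this retraction gives the extension.

The components of $\mathcal C$ are convex. So the composite $\mathcal C\times\mathbb S^{m-1}\to Y_1\to\hat X$ is homotopic to $(C,x)\mapsto x$. Such a homotopy descends to a map $Y\to\hat X$ that identifies $Y_0$ with $\mathbb S^{m-1}$.

By F1, $\Sigma^hY$ retracts onto its sphere if and only if $\Sigma^h\hat X$ does. Theorem 3.1 now gives (a).

**Part (b).** Let $\xi_*(y)$ be the fixed point of $f(\cdot,0,y)$. It is continuous in $y$. Put $r(y)=-\pi(\xi_*(y),y)$. If $r(Cx)=0$ for some $x\ne0$, then $(x,\xi_*(Cx))$ is a nonzero equilibrium. So $r$ does not vanish at any nonzero point in the range of any $C\in\mathcal C$. In particular it does not vanish on $X$.

Let $F$ be the closed-loop map for $C_0$, and write $y=C_0x$. Then
$$(I-F)(x,\xi)=\big(-\pi(\xi,y),\ \xi-f(\xi,\pi(\xi,y),y)\big).$$
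Its only zero is the origin, where it has degree $1$ by F5. We deform it in three stages, none of which changes the zero set.

1. Scale the input argument of $f$ to zero. That argument already vanishes wherever the first component does.
2. Interpolate linearly from $f(\xi,0,y)$ to $\xi_*(y)$. Each intermediate map is a contraction in $\xi$ with fixed point $\xi_*(y)$.
3. Interpolate the argument $\xi$ of $\pi$ to $\xi_*(y)$.

The result is $(r(y),\xi-\xi_*(y))$, whose degree equals that of $r\circ C_0$. Hence $r/\|r\|:X\to\mathbb S^{m-1}$ has degree one on $S$. By F1, $X$ retracts onto $S$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

Let $E_0\subset E$ be finite complexes and let $\alpha:E_0\to S$ be a simplicial map. Attach the simplicial mapping cylinder of $\alpha$ to $E$, and let $X$ be the component containing $S$. Then $(X,S)$ satisfies the hypotheses of Lemma 4.1. By F1, $X$ retracts onto $S$ if and only if $\alpha$ extends to $E$. If $E$ is a ball with boundary $E_0$, then $\Sigma^hX$ retracts onto $\Sigma^hS$ if and only if $\Sigma^h\alpha$ is null-homotopic.

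*Proof of Theorem 4.1.* By Lemmas 3.1 and 4.1, it suffices to find a nonzero class $\alpha\in\pi_j(\mathbb S^{m-1})$ that vanishes after enough suspensions. We use the following known groups (Toda 1962).

- For $m=3$, take twice the Hopf class in $\pi_3(\mathbb S^2)=\mathbb Z$. Its first suspension vanishes, because $\pi_4(\mathbb S^3)=\mathbb Z/2$. So one latent state suffices.
- For $m=4$, we have $\pi_7(\mathbb S^3)=\mathbb Z/2$, while the fourth stable stem is zero.
- For $m=8$, the group $\pi_{15}(\mathbb S^7)$ has order $8$, while the eighth stable stem has order $4$.
- For all other $m\ge3$, take the Whitehead square of $\mathbb S^{m-1}$. It is nonzero (Adams 1960), and its suspension vanishes.

For the last statement, fix $h\ge1$. Choose $j=2^i-1>h+7$ so large that $\mathbb S^j$ has $h-1$ independent vector fields, as the Hurwitz–Radon construction allows. Its Whitehead square is then an $(h-1)$-fold suspension $\Sigma^{h-1}\alpha$ (James 1957). Thus $\Sigma^{h-1}\alpha\ne0$ and $\Sigma^h\alpha=0$. By Lemma 4.1(a), the corresponding family needs exactly $h$ latent states. ∎

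*Proof of Theorem 4.2.* (a) The pair $(Y,Y_0)$ is compact and semialgebraic, so it can be triangulated effectively. Also $\dim Y\le m+n_y$. For $h\ge n_y+2$, the sphere $\Sigma^hY_0$ has dimension $j=m+h-1\ge2$, and
$$\dim\Sigma^hY\le m+n_y+h\le2j-1.$$
By F2, a retraction of $\Sigma^{h+1}Y$ desuspends to a map on $\Sigma^hY$ of degree one on $\Sigma^hY_0$. By F1 this gives a retraction of $\Sigma^hY$. Retractions can also be suspended. Hence some suspension of $Y$ retracts onto its sphere if and only if $\Sigma^{n_y+2}Y$ does, and F4 decides the latter. By Lemma 3.1 and Theorem 3.1, step 2 of Algorithm 1 is correct.

If a stabilizing RNN exists, then one with rational weights exists, by the perturbation argument in A.2. It passes the test in step 3 for some $T$. That test is a first-order sentence over the reals, and any controller that passes it is stabilizing. So step 3 terminates with a correct output.

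(b) Take an extension problem into $\mathbb S^2$ as in F4. After composing with a simplicial map of degree one, we may assume that the target is the boundary of a tetrahedron. Form $X$ as above and compute the family of Lemma 4.1 with $m=3$.

If the map extends, a history network stabilizes the family, by Lemmas 4.1(a) and 3.1. If it does not, no forgetting controller stabilizes the family globally and asymptotically, by Lemma 4.1(b). An algorithm for any of the three questions in (b) would therefore decide the extension problem, contradicting F4. ∎
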